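# Maximum Likelihood Trains Knowledge Enhanced Pipelines to within a Constant Factor of the Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The Knowledge Enhanced Machine Learning Pipeline (KEMLP) of Gürel, Qi, Rimanic, Zhang and Li combines a main model with auxiliary models through weights fitted by maximum likelihood. Its accuracy guarantee is a Hoeffding bound, proved for weights that reproduce the true posterior. When benign and adversarial data are mixed, such weights generally do not exist. We remove this assumption and determine the error of the trained pipeline up to constants that do not depend on the number of models.

Suppose that all truth and false rates lie in $[\eta,1-\eta]$, and that every label–distribution pair has probability at least $p$. We prove that the maximum likelihood weights have error at most $O(1/\eta+1/p)$ times that of the best weights, and that this factor is optimal. We then show that the error is $\Theta_{\eta,p}(e^{-\rho}/\sqrt{1+\rho})$, where $\rho$ is the radius at which two convex hulls of Kullback–Leibler balls first meet. The upper bounds extend to finite training sets and survive the addition of arbitrary dependent models.

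## 1 Introduction

An attack that fools a road sign classifier may leave a shape detector unharmed. Gürel et al. (2021) built KEMLP on this observation: logical rules tie auxiliary models to the main task, and a factor graph combines all the outputs. Their main theorem bounds the weighted robust accuracy by

$$\mathcal A^{\rm KEMLP}\ \ge\ 1-\mathbb E_{y,\mathcal D}\exp\left(-2\mu_{y,\mathcal D}^2/v^2\right),\tag{1}$$

where $\mu_{y,\mathcal D}$ is a lower bound on an expected margin and $v^2$ is a sum of squared ranges.

This guarantee has three limitations. First, it assumes that the factor graph represents the posterior of the label exactly. The log-odds of a mixture of product distributions are generally not affine, so the assumption typically fails once the attack changes the behavior of the models. Second, it needs $\mu_{y,\mathcal D}>0$, which can be destroyed by making the models *better* on benign data. Third, its exponent can be too small by an arbitrarily large factor.

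We therefore ask two questions. *(1) How much accuracy does maximum likelihood lose by fitting a misspecified factor graph? (2) Which property of the models determines the error of the trained pipeline?*

**Technical Contributions.**

- We prove that maximum likelihood is within a factor $O(1/\eta+1/p)$ of the best weights (Theorem 1). There is no additive term, so the bound is informative at exponentially small errors. Both terms of the factor are necessary (Proposition 1).
- We replace (1) by matching upper and lower bounds, with neither of its two assumptions (Theorem 2). This gives a necessary and sufficient condition for the accuracy to tend to one (Corollary 2).
- We extend the upper bounds to finite samples, and to pipelines in which only an unknown subset of the models is conditionally independent (Theorem 3).

## 2 Related Work

**Knowledge enhanced pipelines** were developed further by Yang et al. (2022), Zhang et al. (2023) and Kang et al. (2024), with an emphasis on certifying robustness to perturbations. We know of no earlier result that determines the error of the trained pipeline.

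**Weighted voting** is well understood when each class is a *single* product distribution, since the Bayes rule is then linear. Error bounds were given by Berend and Kontorovich (2015), Gao et al. (2016), and Kontorovich and Avital (2025). Closest to Theorem 2 is the work of Zhou and Li (2018), who determine the Bayes error between two product distributions up to constants, under regularity conditions. Theorem 2 treats mixtures, for which neither the best weights nor the fitted weights need give the Bayes rule.

**Misspecified logistic regression** can classify very badly (Ben-David et al., 2012). Let $\mathrm{OPT}$ be the error of the best halfspace. For well-behaved feature distributions, Frei et al. (2021) prove error $\tilde O(\sqrt{\mathrm{OPT}})$. Ji et al. (2022) show that the square root is necessary, and obtain $\tilde O(\mathrm{OPT})$ when two-dimensional projections have radially Lipschitz densities. That result is the closest to Theorem 1, but it does not apply to binary outputs. Like Frei et al., we use the derivative of the loss as a proxy for the error.

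**Tail estimates** supply our tools. Lemma 4 uses the tilting method of Bahadur and Rao (1960); see Talagrand (1995) and Fan et al. (2012) for non-asymptotic forms. Lemma 6 adapts the local tail bound of Devroye and Lugosi (2008), refined by Keller and Klein (2019), to biased bits. We claim no novelty for these two lemmas. Separating halfspaces with a large weight from regular ones follows Servedio (2007). Growing two convex sets until they touch appears, for ellipsoids, in Lanckriet et al. (2002).

## 3 KEMLP: The Pipeline and Its Training

**Models.** The label is $y\in\{0,1\}$. The pipeline sees a main model $s_*$, permissive models $(s_i)_{i\in\mathcal I}$ and preventative models $(s_j)_{j\in\mathcal J}$. We collect their outputs in $s\in\{0,1\}^N$.

**Knowledge Integration.** The output $o$ is tied to the models by the factors $\mathbf 1\{o=s_*\}$, $\mathbf 1\{s_i\Rightarrow o\}$ and $\mathbf 1\{o\Rightarrow s_j\}$. The resulting log-odds of $o=1$ are

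$$b+w_*(2s_*-1)+\sum_{i}w_is_i-\sum_j w_j(1-s_j).$$

As the parameters vary, this ranges over all affine functions. We therefore work with *scores* $g(s)=b+\sum_k w_ks_k$, and write

$$\Delta_g=(2y-1)g(s),\qquad a(g)=\max_k|w_k|.$$

**Weight Learning.** Training minimizes $L(g)=\mathbb E\log(1+e^{-\Delta_g})$. Under the assumptions below every pair $(s,y)$ has positive probability. Hence $L$ is strictly convex and coercive, and has a unique minimizer $\hat g$. Finite samples are treated in Section 4.4.

**Inference.** A score $g$ predicts $\mathbf 1\{g(s)>0\}$. We denote its accuracy by $\mathcal A(g)$, and set $\mathcal A^{\rm KEMLP}=\mathcal A(\hat g)$.

## 4 Theoretical Analysis

*How accurate is the pipeline that training produces?* We state the results here and prove them in Appendix A. Throughout, $C$ is an absolute constant whose value may change, $x_+=\max(x,0)$, and $x_-=\max(-x,0)$.

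**Modeling Assumptions.** The data come from a finite mixture of distributions $\mathcal D$. Gürel et al. use two, a benign $\mathcal D_b$ and an adversarial $\mathcal D_a$. We call a pair $c=(y,\mathcal D)$ a *cell*, and assume that its probability satisfies $p_c\ge p>0$. Within each cell the outputs are independent, with

$$q_{c,k}:=\mathbb P_c[s_k=1]\in[\eta,1-\eta],\qquad 0<\eta\le 1/2.$$

The numbers $q_{c,k}$ are the truth rates $\alpha_{k,\mathcal D}$ and false rates $\epsilon_{k,\mathcal D}$, or their complements. For $y=1$ and $y=0$ respectively, they equal $\alpha$ and $\epsilon$ for a permissive model, and $1-\epsilon$ and $1-\alpha$ for a preventative one. Independence is also assumed in (1), and the quantities in (1) are finite only if some $\eta>0$ exists.

**Weighted Robust Accuracy.** Since $\mathcal A(g)$ is computed under the mixture, it is the weighted robust accuracy. Let $R(g)=\mathbb P[\Delta_g\le0]$ and $R^*=\min_gR(g)$. Lowering $b$ slightly removes ties without changing predictions, so

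$$R^*\le 1-\mathcal A(g)\le R(g).$$

Thus $R^*$ is the least error that any choice of weights can achieve.

### 4.1 $\mathcal A^{\rm KEMLP}$: Trained Weights against the Best Weights

We begin with two lemmas. Let $H(h)=\mathbb E(1-\Delta_h)_+$ be the hinge loss.

**Lemma 1.** *Let $(s,y)$ have any distribution, and let $L(g_j)\to\inf L$. Then $\limsup_jR(g_j)\le2H(h)$ for every score $h$.*

**Lemma 2 (Silencing models).** *Obtain $g^{(j)}$ from $g$ by replacing $s_k$ with $1/2$ for the $j$ largest values of $|w_k|$, or for all $k$ if $N\le j$. Let $\theta_j$ be half the sum of these values. Then $\theta_j\ge j\,a(g^{(j)})/2$ and $|\Delta_{g^{(j)}}-\Delta_g|\le\theta_j$. Moreover, for every cell $c$ and every function $f\ge0$,*

$$\mathbb E_cf(\Delta_{g^{(j)}}-\theta_j)\le\eta^{-j}\,\mathbb E_cf(\Delta_g).$$

In words, silencing the heaviest models creates a margin in all cells at once, at a bounded multiplicative cost.

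**Theorem 1 (Near-optimality of maximum likelihood).** *Under the modeling assumptions,*

$$R^*\ \le\ 1-\mathcal A^{\rm KEMLP}\ \le\ C\Big(\frac1\eta+\frac1p\Big)R^*.$$

*If $R^*\le p^2$, the upper bound improves to $CR^*/\eta$.*

*Proof Sketch.* By Lemma 1, it suffices to turn an optimal score into one whose hinge loss is $O(R^*)$. A log-Sobolev inequality shows that the mistakes of the optimal score have average depth about $\|w\|_2/\sqrt{\log(1/R^*)}$. We need a margin of the same size. If all weights are below this scale, the tail is too flat for such a margin to cost more than a constant factor. Otherwise, silencing the heaviest model provides it. See Appendix A.3.

**Proposition 1 (The factor is optimal).** *Let $\eta\le1/6$ and $p\le1/4$. Among instances with two distributions that satisfy the modeling assumptions:*

*(a) some have $1-\mathcal A^{\rm KEMLP}\ge R^*/(2\eta)$, with $R^*$ arbitrarily small;*

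*(b) some have $1-\mathcal A^{\rm KEMLP}\ge R^*/(5p)$.*

**Discussion.** The worst-case price of misspecification is therefore $\Theta(1/\eta+1/p)$. Up to this factor, any error bound proved for any choice of weights also holds for the trained pipeline.

### 4.2 Convergence of $\mathcal A^{\rm KEMLP}$

**Characterizing Models: the Separation Radius.** For $x\in[0,1]^N$, let $K_c(x)=\sum_k\mathrm{kl}(x_k\|q_{c,k})$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Define

$$\mathcal C_y(r)=\operatorname{conv}\bigcup_{\mathcal D}\{x:K_{(y,\mathcal D)}(x)\le r\},\qquad \rho=\inf\{r\ge0:\ \mathcal C_1(r)\cap\mathcal C_0(r)\neq\emptyset\}.$$

The radius $\rho$ is finite and depends only on the rates. Put $\psi(r)=e^{-r}/\sqrt{1+r}$ and $\psi(\infty)=0$.

**Theorem 2 (Exact order of the error).** *Under the modeling assumptions,*

$$\frac{p\,\eta^8}{220}\,\psi(\rho)\ \le\ R^*\ \le\ \min\Big\{e^{-\rho},\ \frac4{\eta^2}\psi(\rho)\Big\}.$$

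*Consequently, with constants depending only on $\eta$ and $p$,*

$$1-\mathcal A^{\rm KEMLP}=\Theta\left(\frac{e^{-\rho}}{\sqrt{1+\rho}}\right).$$

*Proof Sketch.* By convex separation, $\rho$ is the best Chernoff exponent that one score can achieve in all cells. A tail probability is comparable to $\psi$ of its Chernoff exponent after the threshold is shifted by $O(a(g))$. Lemma 2 pays for the shift. See Appendix A.5.

We next compare this with (1). The definitions of $\mu_c$ and $v$ are recalled in Appendix A.6.

**Proposition 2.** *Suppose, as in (1), that the main model has symmetric errors and $v>0$. Then*

$$R^*\le\sum_cp_c\exp\left(-2(\mu_c)_+^2/v^2\right)\qquad\text{and}\qquad\rho\ge\min_c2(\mu_c)_+^2/v^2.$$

**Discussion.** If some weights reproduce the posterior, they minimize $L$ and give the Bayes rule. Then $1-\mathcal A^{\rm KEMLP}=R^*$, and we recover (1) with no loss. In every case, the exponent in Theorem 2 is at least the exponent in (1), and the lower bound shows that it cannot be increased.

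The radius has a simple form when one attack is worst for all auxiliary models.

**Corollary 1 (A dominant attack).** *Suppose that $\alpha_{k,\mathcal D}\ge\alpha_{k,\mathcal D_a}\ge\epsilon_{k,\mathcal D_a}\ge\epsilon_{k,\mathcal D}$ for all auxiliary $k$ and all $\mathcal D$. Let $P_y$ be the law of the auxiliary outputs in the cell $(y,\mathcal D_a)$, and let*

$$\chi=-\min_{0\le t\le1}\log\sum P_1^tP_0^{1-t}.$$

*Then $\chi\le\rho\le\chi+\log(1/\eta)$. In particular, suppose there are $n$ permissive and $n$ preventative models, with fixed rates $\alpha>\epsilon$ under $\mathcal D_a$. Then, for fixed $\eta$ and $p$,*

$$1-\mathcal A^{\rm KEMLP}=\Theta\left(n^{-1/2}\Big(\sqrt{\alpha\epsilon}+\sqrt{(1-\alpha)(1-\epsilon)}\Big)^{2n}\right).$$

### 4.3 Comparing $\mathcal A^{\rm KEMLP}$ and $\mathcal A^{\rm main}$

Let $d$ be the Euclidean distance between $\mathcal C_1(0)$ and $\mathcal C_0(0)$. With two distributions, these sets are line segments.

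**Corollary 2.** *We have $d^2/2\le\rho\le d^2/\eta^3$. Hence, along any sequence of pipelines with fixed $\eta$ and $p$, $\mathcal A^{\rm KEMLP}\to1$ if and only if $d\to\infty$. Moreover, $\mathcal A^{\rm KEMLP}>\mathcal A^{\rm main}$ whenever*

$$\rho>\log\frac{C(1/\eta+1/p)}{1-\mathcal A^{\rm main}}.$$

**Discussion.** For optimal weights the numerator can be replaced by $1$. Theorem 2 of Gürel et al. then has the same form, with $(n+1)\gamma_0^2/4$ in place of $\rho$. Here $(n+1)\gamma_0>0$ is the smallest expected margin, over cells, of the unweighted vote of the $2n+1$ models. That vote shows $d\ge2(n+1)\gamma_0/\sqrt{2n+1}$. Thus $\rho\ge(n+1)\gamma_0^2$, which is four times their quantity.

### 4.4 Finite Samples and Dependent Models

The empirical likelihood has no maximizer when the sample is separable, so we consider minimizing sequences. An exact minimizer is the case of a constant sequence.

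**Theorem 3.** *Suppose that the modeling assumptions hold only for a subset $\mathcal K$ of the $N$ models, and that the remaining outputs are arbitrary. Let $R^*_{\mathcal K}$ be the least error of a score that uses only $\mathcal K$. Train all $N$ weights on $T$ independent examples, and let $(g_j)$ be any sequence along which the empirical loss tends to its infimum. Then*

$$\mathbb E\Big[\limsup_j\big(1-\mathcal A(g_j)\big)\Big]\le C\Big(\frac1\eta+\frac1p\Big)R^*_{\mathcal K}+\frac{CN\log(eT)}{T}.$$

*For the population loss, the same bound holds without the last term.*

**Discussion.** The learner does not need to know $\mathcal K$. The main model may be fooled with probability one, and the models outside $\mathcal K$ may be correlated in any way. Theorem 2, applied to $\mathcal K$, determines the order of $R^*_{\mathcal K}$.

## 5 Evaluation of the Bounds

We evaluate the formulas for $n$ auxiliary models of each type, equally likely cells, and a main model with accuracy $1/2$ in every cell.

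| $(\alpha,\epsilon)$ on $\mathcal D_b$ | $(\alpha,\epsilon)$ on $\mathcal D_a$ | Error bound from (1) | True order (Corollary 1) |
|---|---|---|---|
| $(0.95,0.05)$ | $(0.95,0.05)$ | $e^{-0.81n}$ | $0.19^n/\sqrt n$ |
| $(0.99,0.01)$ | $(0.7,0.3)$ | none, since $\mu_{y,\mathcal D_a}<0$ | $0.84^n/\sqrt n$ |
| $(0.6,0.4)$ | $(0.6,0.4)$ | $e^{-0.04n}$ | $0.96^n/\sqrt n$ |

For rates $(1-\epsilon,\epsilon)$ on both distributions, the exponent in (1) is $n(1-2\epsilon)^2$. The true exponent is $n\log\frac1{4\epsilon(1-\epsilon)}$, and the ratio is unbounded as $\epsilon\to0$.

The last row also corrects Corollary 1 of Gürel et al., which asserts error at most $e^{-2n(\alpha-\epsilon)^2}=e^{-0.08n}$. With equal mixture weights, their setting gives the same law of $(s,y)$ as this row, and $0.96>e^{-0.08}$. Their proof counts $n$ bounded differences where there are $2n$.

## 6 Discussions and Future Work

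Maximum likelihood generally fits the wrong posterior in KEMLP, yet its error is within a constant factor of the best that the pipeline can attain. The factor in Theorem 1 is sharp. We have not optimized the powers of $\eta$ in Theorem 2. As in the original analysis, labels are binary and the attack distributions are fixed. Multi-class rules, and attacks that react to the trained weights, are left open.

## Appendix A: Proofs

### A.1 Preliminaries

Let $I_c(g)=\sup_{t\ge0}\{-\log\mathbb E_ce^{-t\Delta_g}\}\in[0,\infty]$. Chernoff's inequality gives $\mathbb P_c[\Delta_g\le0]\le e^{-I_c(g)}$.

**Lemma 3.** $\rho=\sup_g\min_cI_c(g)$.

*Proof.* The Gibbs variational formula, applied in each coordinate, gives

$$-\log\mathbb E_ce^{-t\Delta_g}=\min_{x\in[0,1]^N}\{t(2y-1)g(x)+K_c(x)\}.$$

The objective is affine in $t$, and continuous and convex in $x$ on a compact convex set. By the minimax theorem,

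$$I_c(g)=\min\{K_c(x):(2y-1)g(x)\le0\},$$

with $\min\emptyset=\infty$. So for $r\ge0$, we have $\min_cI_c(g)>r$ exactly when $g>0$ on $\mathcal C_1(r)$ and $g<0$ on $\mathcal C_0(r)$. These sets are compact and convex, so such a $g$ exists exactly when they are disjoint. ∎

For the next three lemmas, let $S=b+\sum_kw_ks_k$, where the $s_k$ are independent bits with means $q_k\in[\eta,1-\eta]$. Put

$$a=\max_k|w_k|,\qquad\Lambda(t)=\log\mathbb Ee^{-tS},\qquad I(x)=\sup_{t\ge0}\{-tx-\Lambda(t)\}.$$

Suppose $a>0$. The tilted measure $d\mathbb P_t=e^{-tS-\Lambda(t)}d\mathbb P$ is again a product measure. Under it, $S$ has mean $m_t=-\Lambda'(t)$ and variance $\sigma_t^2=\Lambda''(t)>0$. As $t$ runs from $0$ to $\infty$, the mean $m_t$ decreases continuously from $\mathbb ES$ to $\min S$.

The absolute third central moments of the summands add up to at most $a\sigma_t^2$. Hence $|\Lambda'''|\le a\Lambda''$, and

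$$e^{-a|t-u|}\sigma_t^2\le\sigma_u^2\le e^{a|t-u|}\sigma_t^2.\tag{2}$$

The Berry–Esseen theorem for independent summands, with the constant $0.56$ of Shevtsova (2010), gives

$$\sup_z\big|\mathbb P_t[S-m_t\le z\sigma_t]-\Phi(z)\big|\le0.56\,a/\sigma_t.\tag{3}$$

Finally, let $J_t=I(m_t)=-tm_t-\Lambda(t)=\int_0^tu\sigma_u^2\,du$. By (2),

$$\frac{t^2\sigma_t^2}{2e(1+at)}\le J_t\le\frac12e^{at}t^2\sigma_t^2.\tag{4}$$

For the lower bound in (4), integrate only over $t-t/(1+at)\le u\le t$, where $\sigma_u^2\ge\sigma_t^2/e$.

**Lemma 4.** *For every real $x$,*

$$\mathbb P[S\le x-a]\le\sqrt5\,\psi(I(x))\qquad\text{and}\qquad\psi(I(x))\le220\,\mathbb P[S\le x+4a].$$

*Proof.* If $a=0$, then $\mathbb P[S\le x]=\psi(I(x))$. Assume $a>0$.

*First inequality.* It is trivial if $x\ge\mathbb ES$ or $x\le\min S$. Otherwise $x=m_t$ for some $t>0$, and $I(x)=J_t$. By (3), an interval of length $1/t$ has $\mathbb P_t$-probability at most $(0.4/t+1.12a)/\sigma_t$. Partitioning $(-\infty,x-a]$ into such intervals gives

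$$\mathbb P[S\le x-a]=e^{-J_t}\,\mathbb E_t\big[e^{t(S-x)}\mathbf 1\{S\le x-a\}\big]\le e^{-J_t}e^{-at}\sum_{i\ge0}e^{-i}\,\frac{0.4+1.12at}{t\sigma_t}.$$

The sum is at most $2(1+at)/(t\sigma_t)$. By (4), the right side is therefore at most

$$e^{-J_t}\,\frac{\sqrt2(1+at)e^{-at/2}}{\sqrt{J_t}}\le\frac{2e^{-J_t}}{\sqrt{J_t}}.$$

The probability is also at most $e^{-J_t}$. The claim follows from $\min\{1,2/\sqrt J\}\le\sqrt{5/(1+J)}$.

*Second inequality.* If $x<\min S$, then $I(x)=\infty$. Otherwise choose $t>0$ with $m_t+1/t=x+2a$. This is possible because the left side decreases continuously from $\infty$ to $\min S$. Consider

$$E=\{|S-m_t|\le2a+1/t\}=\{x-2/t\le S\le x+4a\}.$$

On $E$ we have $d\mathbb P/d\mathbb P_t\ge e^{tx+\Lambda(t)-2}\ge e^{-I(x)-2}$.

Let $z=(2a+1/t)/\sigma_t$. If $z\ge1.2$, Chebyshev's inequality gives $\mathbb P_t[E]\ge0.3$. If $z\le1.2$, then (3) gives

$$\mathbb P_t[E]\ge2\Phi(z)-1-0.56z\ge0.08z,$$

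by concavity and $2\Phi(1.2)-1>0.769$. In both cases $\mathbb P_t[E]\ge0.08\min\{1,z\}$.

Next, $J_t=-tx-\Lambda(t)+1-2at\le I(x)+1$. By (4),

$$z^2\ge\frac1{2eJ_t}\ge\frac1{2e(1+I(x))}.$$

Hence $\mathbb P[E]\ge0.08\,e^{-2}(2e)^{-1/2}\psi(I(x))\ge\psi(I(x))/220$. ∎

**Lemma 5.** *Let $\ell\ge1$ and $\gamma>0$. If $a\le\gamma$ and $\operatorname{Var}S\ge100\,\ell\gamma^2$, then*

$$\mathbb P[S\le\gamma]\le C\big(\mathbb P[S\le0]+e^{-\ell}\big).$$

*Proof.* Lemma 4 gives $\mathbb P[S\le\gamma]\le\sqrt5\,\psi(I(2\gamma))$. We may therefore assume $I(2\gamma)<\ell$.

The function $F(t)=-2\gamma t-\Lambda(t)$ is concave, with $F(0)=0$ and $F\le\ell$ on $[0,\infty)$. By (2), $F''\le-100\ell\gamma^2/e$ on $[0,1/\gamma]$. Strong concavity gives

$$F(1/\gamma)\le2F\big(1/(2\gamma)\big)-\frac{100\ell}{4e}\le-7.$$

So the concave function $F(t)+6\gamma t$ vanishes at $0$ and is negative at $1/\gamma$. It stays negative afterwards, and its supremum over $t\ge0$ is $I(-4\gamma)$. Thus $I(-4\gamma)\le I(2\gamma)+6$. By Lemma 4,

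$$\psi(I(2\gamma))\le\sqrt7e^6\,\psi(I(-4\gamma))\le C\,\mathbb P[S\le0].\qquad∎$$

**Lemma 6.** *If $\mathbb P[S\le0]\le\delta$ with $0<\delta<1$, then*

$$\mathbb ES_-\le C\,\mathbb P[S\le0]\,\|w\|_2\sqrt{\frac{\log(1/\eta)}{\log(1/\delta)}}.$$

*Proof.* Let $f=S_-$ and $u=\mathbb P[f>0]$. We may assume $u>0$. The two-point log-Sobolev inequality and its tensorization (Diaconis and Saloff-Coste, 1996) state that

$$\mathbb E\Big[f^2\log\frac{f^2}{\mathbb Ef^2}\Big]\le\sum_k\frac{\log((1-q_k)/q_k)}{1-2q_k}\,\mathbb E\operatorname{Var}_kf.$$

Here $\operatorname{Var}_k$ is the variance in coordinate $k$. Each coefficient, read as $2$ when $q_k=1/2$, is at most $C\log(1/\eta)$.

Fix all coordinates but $k$. Then $\operatorname{Var}_kf\le q_k(1-q_k)w_k^2$. If this variance is nonzero, then $f>0$ for some value of $s_k$, and that value has probability at least $q_k(1-q_k)$. Thus $\mathbb E\operatorname{Var}_kf\le w_k^2u$.

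By Jensen's inequality on $\{f>0\}$, the left side of the log-Sobolev inequality is at least $\log(1/u)\,\mathbb Ef^2$. Hence

$$(\mathbb Ef)^2\le u\,\mathbb Ef^2\le Cu^2\|w\|_2^2\,\frac{\log(1/\eta)}{\log(1/u)}.$$

The claim follows from $u\le\mathbb P[S\le0]\le\delta$. ∎

### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\phi_j=1/(1+e^{\Delta_{g_j}})\in(0,1)$. The second derivative of $\log(1+e^{-x})$ is at most $1/4$. So for $\lambda>0$,

$$\inf L\le L(g_j+\lambda h)\le L(g_j)-\lambda\,\mathbb E[\phi_j\Delta_h]+\lambda^2\,\mathbb E[\Delta_h^2]/8.$$

Letting $j\to\infty$ and then $\lambda\to0$ gives $\limsup_j\mathbb E[\phi_j\Delta_h]\le0$. Since $\phi_j\ge1/2$ whenever $\Delta_{g_j}\le0$,

$$\tfrac12R(g_j)\le\mathbb E\phi_j=\mathbb E[\phi_j(1-\Delta_h)]+\mathbb E[\phi_j\Delta_h]\le H(h)+\mathbb E[\phi_j\Delta_h].\qquad∎$$

*Proof of Lemma 2.* The first two claims follow from the definition. In the cell $c$, consider the event that each silenced output takes a value minimizing $(2y-1)w_ks_k$. This event has probability at least $\eta^j$ and is independent of $\Delta_{g^{(j)}}$. On it, $\Delta_g=\Delta_{g^{(j)}}-\theta_j$. Restricting $\mathbb E_cf(\Delta_g)$ to this event proves the inequality. ∎

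### A.3 Proof of Theorem 1

By Lemma 1, it suffices to find a score $h$ with

$$H(h)\le C(1/\eta+1/p)R^*,\tag{5}$$

and with $H(h)\le CR^*/\eta$ if $R^*\le p^2$. Note that $R^*>0$ and $p\le1/2$. If $R^*>p/2$, take $h=0$, so that $H(h)=1\le2R^*/p$. From now on, assume $R^*\le p/2$.

**Step 1: The scale.** Let $g$ attain $R^*$. Its weight vector $w$ is nonzero, because a constant score has error at least $p$. Put

$$\ell=\log\frac1{R^*}\ge1,\qquad\gamma=\|w\|_2\sqrt{\frac\eta{200\ell}},\qquad\kappa=\frac{\ell}{\log(p/R^*)}=1+\frac{\log(1/p)}{\log(p/R^*)}.$$

In every cell,

$$\operatorname{Var}_c\Delta_g\ge\eta\|w\|_2^2/2=100\,\ell\gamma^2,\qquad\mathbb P_c[\Delta_g\le0]\le R^*/p.$$

**Step 2: The depth of mistakes.** Apply Lemma 6 in each cell with $\delta=R^*/p$, and average over cells:

$$\frac{\mathbb E(\Delta_g)_-}{\gamma}\le CR^*\sqrt{\frac{\kappa\log(1/\eta)}\eta}\le CR^*\Big(\frac1\eta+\kappa^2\Big).\tag{6}$$

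The last step uses the arithmetic–geometric mean inequality twice, together with $\log^2(1/\eta)\le1/\eta$.

**Step 3: The margin.** Let $a=a(g)$.

If $a\le\gamma$, take $h=g/\gamma$. Lemma 5 applies in every cell, and $e^{-\ell}=R^*$. Therefore

$$H(h)\le\mathbb P[\Delta_g\le\gamma]+\mathbb E(\Delta_g)_-/\gamma\le CR^*+\mathbb E(\Delta_g)_-/\gamma.$$

If $a>\gamma$, take $h=2g^{(1)}/a$. Here $\theta_1=a/2$. Lemma 2 gives $\mathbb P[\Delta_h\le1]\le R^*/\eta$ and $1-\Delta_h\le2-2\Delta_g/a$. Therefore

$$H(h)\le2R^*/\eta+2\,\mathbb E(\Delta_g)_-/\gamma.$$

**Final step.** In both cases, (6) gives $H(h)\le C(1/\eta+\kappa^2)R^*$. Since $\kappa\le1+\log_2(1/p)$, we have $\kappa^2\le C/p$, which proves (5). If $R^*\le p^2$, then $\kappa\le2$, which gives the sharper bound. ∎

### A.4 Proof of Proposition 1

Let $\xi_k=(2y-1)(2s_k-1)\in\{\pm1\}$. In both constructions $y$ is uniform and independent of $(\mathcal D,\xi)$, and the $\xi_k$ are independent given $\mathcal D$. Margins have the form $(2y-1)b'+\sum_ku_k\xi_k$. By symmetry and uniqueness, $\hat g$ has $b'=0$ and gives equal weights to models with equal rates.

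**Part (a).** Let $\mathcal D_b$ and $\mathcal D_a$ be equally likely. Fix a large $j$, and let $m=2j+1$. We use two groups of models.

- The first group has $m$ models. Each has $\xi_k=1$ with probability $1-\eta$ under $\mathcal D_b$, and with probability $\eta$ under $\mathcal D_a$. Let $U$ be the sum of their $\xi_k$.
- The second group has $M\to\infty$ models. With $\delta=M^{-1/4}$, each has $\mathbb E\xi_k=-1/(4m)$ under $\mathcal D_b$ and $\mathbb E\xi_k=(m+\delta)/(4m)$ under $\mathcal D_a$. Let $W$ be $4m/M$ times the sum of their $\xi_k$.

Up to fluctuations of order $M^{-1/2}=o(\delta)$, we have $W=-1$ under $\mathcal D_b$ and $W=m+\delta$ under $\mathcal D_a$.

Under $\mathcal D_b$, $U=m-2F$ with $F\sim\mathrm{Bin}(m,\eta)$. Put $\lambda=\eta/(1-\eta)\le1/5$ and $P=\mathbb P[F=j]$. Then

$$\mathbb P[F=j+i]\le\lambda^iP\quad(i\ge0),\qquad P\le(4\lambda)^j(1-\eta)^m.$$

*The best weights.* Consider the margin $U+\big(1-\frac{\delta}{2m+2}\big)W$. Up to the fluctuations of $W$, it is at least $\delta/2$ under $\mathcal D_a$, and at least $\delta/(2m+2)$ under $\mathcal D_b$ when $U\ge1$. Hence

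$$\limsup_{M}R^*\le\frac12\mathbb P[F>j]\le\frac P2\cdot\frac{\eta}{1-2\eta}.\tag{7}$$

*The trained weights.* Write $\Delta_{\hat g}=u_MU+\beta_MW$. As a function of $(u,\beta)$, the loss converges pointwise to that of a limit problem, in which $W=-1$ under $\mathcal D_b$ and $W=m$ under $\mathcal D_a$.

In the limit problem the support of $(U,W)$ contains $(\pm m,-1)$ and $(\pm m,m)$. The origin is interior to their convex hull, so the limit loss is strictly convex and coercive. Pointwise convergence of convex functions is locally uniform, so $(u_M,\beta_M)$ converges to the limit minimizer $(u_0,\beta_0)$.

Apply the argument of Lemma 1 to the limit problem, with the comparison margin $U+2W$. This margin is at least $1$ under $\mathcal D_a$. Thus

$$\mathbb P[u_0U+\beta_0W\le0]\le\mathbb E_{\mathcal D_b}(3-U)_+\le\sum_{i\ge0}(2+2i)\lambda^iP=\frac{2P}{(1-\lambda)^2}.$$

For large $j$ this is less than $(1-\eta)^m/2$, the probability of the point $(U,W)=(-m,m)$. That point must therefore have positive margin, which means $\beta_0>u_0$. Then the point $(1,-1)$ has strictly negative margin, so

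$$\liminf_M\big(1-\mathcal A^{\rm KEMLP}\big)\ge P/2.$$

By (7), the ratio of the two errors has limit inferior at least $(1-2\eta)/\eta>1/(2\eta)$. Finally, $P\to0$ as $j\to\infty$, so $R^*$ can be made arbitrarily small.

**Part (b).** Give $\mathcal D_a$ probability $2p$. For all $k$, let $\mathbb E\xi_k=N^{-1/4}$ under $\mathcal D_b$ and $\mathbb E\xi_k=-1/2$ under $\mathcal D_a$. As $N\to\infty$, the margin $\sum_k\xi_k$ has error tending to $2p$.

The trained margin is $u\sum_k\xi_k$. The derivative of the loss at $u=0$ is $-\frac12\mathbb E\sum_k\xi_k$, which is positive for large $N$. Hence $u<0$, and the trained error tends to $1-2p\ge1/2$. The ratio eventually exceeds $1/(5p)$. ∎

### A.5 Proof of Theorem 2

**Lower bound.** Let $g$ attain $R^*$, and let $g'=g^{(8)}$. By Lemma 3, some cell has $I_c(g')\le\rho$. Since $\theta_8\ge4a(g')$, Lemmas 4 and 2 give

$$\psi(\rho)\le220\,\mathbb P_c[\Delta_{g'}\le4a(g')]\le220\,\eta^{-8}\,\mathbb P_c[\Delta_g\le0]\le\frac{220\,R^*}{p\,\eta^8}.$$

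**Upper bound.** The case $\rho=0$ is trivial. For $0\le r<\rho$, Lemma 3 gives a score $g$ with $I_c(g)>r$ in all cells. Thus $R^*\le e^{-r}$.

If $r\le4\log(1/\eta)$, then $\sqrt{1+r}\le e^{r/2}\le\eta^{-2}$, so $R^*\le\eta^{-2}\psi(r)$.

Otherwise, let $g'=g^{(2)}$ and $a'=a(g')\le\theta_2$. By Lemma 2,

$$\mathbb E_ce^{-t(\Delta_{g'}-a')}\le\eta^{-2}\,\mathbb E_ce^{-t\Delta_g}\qquad(t\ge0).$$

So in every cell, the variable $S=\Delta_{g'}$ has $I(a')\ge r-2\log(1/\eta)\ge r/2$. Lemma 4 with $x=a'$ gives $\mathbb P_c[\Delta_{g'}\le0]\le\sqrt{10}\,\eta^{-2}\psi(r)$.

Letting $r\uparrow\rho$ proves both upper bounds on $R^*$. The statement about $\mathcal A^{\rm KEMLP}$ follows from Theorem 1. ∎

### A.6 Proof of Proposition 2

We first restate the quantities in (1). Underlines and overlines denote minima and maxima over $\mathcal D$, and $\alpha_{*,\mathcal D}$ is the accuracy of the main model. Consider the scores

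$$g(s)=\log\frac{\mathbb P[y=1]}{\mathbb P[y=0]}+\lambda_*(2s_*-1)+\sum_{i\in\mathcal I}\lambda_i(s_i)-\sum_{j\in\mathcal J}\lambda_j(1-s_j),$$

whose parameters satisfy

$$e^{\lambda_*}\in\Big[\frac{\underline\alpha_*}{1-\underline\alpha_*},\frac{\overline\alpha_*}{1-\overline\alpha_*}\Big],\qquad e^{\lambda_k(1)}\in\Big[\frac{\underline\alpha_k}{\overline\epsilon_k},\frac{\overline\alpha_k}{\underline\epsilon_k}\Big],\qquad e^{\lambda_k(0)}\in\Big[\frac{1-\overline\alpha_k}{1-\underline\epsilon_k},\frac{1-\underline\alpha_k}{1-\overline\epsilon_k}\Big].$$

The number $\mu_c$ in Lemma 1 of Gürel et al. is the $\mathbb E_c$-expectation of the pointwise minimum of $\Delta_g$ over these scores. Their variance term is

$$v^2=4\log^2\frac{\overline\alpha_*}{1-\underline\alpha_*}+\sum_{k\in\mathcal I\cup\mathcal J}\log^2\frac{\overline\alpha_k(1-\underline\epsilon_k)}{\underline\epsilon_k(1-\overline\alpha_k)}.$$

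Now choose the admissible values

$$e^{\lambda_*}=\frac{\overline\alpha_*}{1-\underline\alpha_*},\qquad e^{\lambda_k(1)}=\frac{\overline\alpha_k}{\underline\epsilon_k},\qquad e^{\lambda_k(0)}=\frac{1-\overline\alpha_k}{1-\underline\epsilon_k}.$$

The resulting score has $\mathbb E_c\Delta_g\ge\mu_c$ and $\|w\|_2^2=v^2$. Hoeffding's lemma gives $\log\mathbb E_ce^{-t\Delta_g}\le-t\mu_c+t^2v^2/8$ for $t\ge0$. Hence $I_c(g)\ge2(\mu_c)_+^2/v^2$. The two claims follow from Chernoff's inequality and Lemma 3. ∎

### A.7 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The score $g=\log(P_1/P_0)$ is nondecreasing in every output. By the hypothesis, for each $y$ and $t\ge0$, the quantity $\mathbb E_{(y,\mathcal D)}e^{-t\Delta_g}$ is largest at $\mathcal D=\mathcal D_a$. There it equals $\sum P_y^{1-t}P_{1-y}^t$. So $I_c(g)\ge\chi$ in all cells, and $\rho\ge\chi$ by Lemma 3.

At the minimizing $t$, the product law $Q\propto P_1^tP_0^{1-t}$ satisfies $\mathrm{KL}(Q\|P_1)=\mathrm{KL}(Q\|P_0)=\chi$ (Cover and Thomas, 2006, §11.9). Let $x$ be its mean vector, extended by $x_*=1$. Then $K_c(x)\le\chi+\log(1/\eta)$ in both cells of $\mathcal D_a$, which gives the upper bound on $\rho$.

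In the homogeneous case, $\sum P_1^tP_0^{1-t}=(f(t)f(1-t))^n$, where $f(t)=\alpha^t\epsilon^{1-t}+(1-\alpha)^t(1-\epsilon)^{1-t}$. This expression is log-convex and symmetric about $1/2$, so $e^{-\chi}=f(1/2)^{2n}$. Apply Theorem 2. ∎

*Proof of Corollary 2.* Pinsker's inequality gives $K_c(x)\ge2\|x-q_c\|_2^2$. So $\mathcal C_y(r)$ lies within distance $\sqrt{r/2}$ of $\mathcal C_y(0)$, and $\rho\ge d^2/2$.

For the other direction, take $u=\sum_{\mathcal D}\lambda_{\mathcal D}q_{(1,\mathcal D)}\in\mathcal C_1(0)$ and $u'\in\mathcal C_0(0)$ at distance $d$. For each cell $c=(1,\mathcal D)$, define $x_c\in[0,1]^N$ by

$$x_{c,k}=q_{c,k}\frac{u'_k}{u_k}\quad\text{if }u_k'\le u_k,\qquad1-x_{c,k}=(1-q_{c,k})\frac{1-u_k'}{1-u_k}\quad\text{otherwise}.$$

Then $\sum_{\mathcal D}\lambda_{\mathcal D}x_{(1,\mathcal D)}=u'$. The inequality $\mathrm{kl}(x\|q)\le(x-q)^2/(q(1-q))$ gives $K_c(x_c)\le d^2/\eta^3$. Hence $u'\in\mathcal C_1(d^2/\eta^3)$, and $\rho\le d^2/\eta^3$. The remaining claims follow from Theorems 1 and 2. ∎

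### A.8 Proof of Theorem 3

Applying (5) to the models in $\mathcal K$ gives a fixed score $h$ with $H(h)\le C(1/\eta+1/p)R^*_{\mathcal K}$. Lemma 1 makes no assumption on the law of $(s,y)$, so the population statement follows.

Let $\hat R$ and $\hat H$ be the empirical versions of $R$ and $H$. Lemma 1, applied to the empirical distribution, gives $\limsup_j\hat R(g_j)\le2\hat H(h)$.

The events $\{\Delta_g\le0\}$ are homogeneous halfspaces in the vector $(2y-1)(1,s)$, so they have VC dimension at most $N+1$. We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1), combined with Sauer's lemma. It states that with probability at least $1-\delta$, for all $g$,

$$R(g)-\hat R(g)\le2\sqrt{R(g)\,\tau},\qquad\tau=\frac{(N+1)\log(2T+1)+\log(4/\delta)}T.$$

This implies $R(g)\le2\hat R(g)+4\tau$. Integrating over $\delta$ gives

$$\mathbb E\sup_g\big(R(g)-2\hat R(g)\big)_+\le\frac{CN\log(eT)}T.$$

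Since $\mathbb E\hat H(h)=H(h)$ and $1-\mathcal A\le R$, we conclude that

$$\mathbb E\Big[\limsup_j\big(1-\mathcal A(g_j)\big)\Big]\le4H(h)+\frac{CN\log(eT)}T.\qquad∎$$
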